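# The Price of Context in Universal Denoising of Continuous-Amplitude Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown sequence with components in a bounded interval is observed through a known memoryless channel. A denoiser is to match, in expected loss, the best sliding window rule for that sequence. We determine how much harder this is than matching the best symbol-by-symbol rule, in the worst case over channels and losses that are Lipschitz in the clean symbol. If the symbol-by-symbol minimax regret is $O(n^{-\theta})$, with $0<\theta\le1$, then the minimax regret against windows of any length $o(\log n)$ is at most $n^{-\theta/(1+\theta)+o(1)}$. For every such $\theta$ we construct a smooth invertible channel and a loss for which both exponents are exact, already for windows of length three. For $\theta=1$ the loss can be the squared error. For additive Laplace noise, the worst exponent over Lipschitz losses is $1/5$ at all these window lengths. The upper bounds are existence results and do not come with an efficient algorithm.

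## I. Introduction

Suppose that a signal $x_1,\dots,x_n$ with values in an interval is corrupted by a known memoryless channel and is to be recovered under a per-symbol loss. Sivaramakrishnan and Weissman [1] proposed denoisers that compete, for every clean signal, with the best sliding window rule of length $d=2k+1$. Their treatment covers general channels and losses under regularity conditions. They first solve the symbol-by-symbol problem, $k=0$, by kernel density estimation and channel inversion, and then repeat the construction in dimension $d$. In that dimension the usual balance of bias and variance for a nonnegative kernel gives an error of order $n^{-2/(d+4)}$, and the window growth suggested in [1] is $k=\log\log n$. The later scheme of [2] quantizes the contexts, which requires a number of cells exponential in $k$. We ask how much of this cost belongs to the problem itself.

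For finite input alphabets, universal denoisers were given in [3], [4]. Viswanathan and Ordentlich [5] proved a regret lower bound of order $c^k/\sqrt n$ for discrete channels, which matches [3] up to a constant for fixed $k$. With a continuum of inputs the problem is nonparametric, and the rates known to us concern particular models. Under squared error, Gaussian and Poisson noise allow empirical Bayes regret $1/n$ up to logarithms in every fixed dimension [6], [7]; see [8] for lower bounds. For normal means with general side information, the rates of [9] deteriorate with the dimension of that information. We know of no earlier result that relates the optimal rates at different window lengths for a general continuous-amplitude channel and loss.

Assuming only two Lipschitz conditions from [1], we prove the following.

- If order $\epsilon^{-a}$ samples, $a\ge1$, suffice for symbol-by-symbol regret $\epsilon$, then order $\epsilon^{-a-1}$ samples suffice for any fixed window, up to logarithmic factors. The same exponent holds for all $k=o(\log n)$.
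- The extra factor $1/\epsilon$ cannot be reduced, up to logarithms, for any $a\ge1$. The examples satisfy all the conditions of [1] and need only one neighboring symbol.

Thus the first neighbor can cost a full power of $1/\epsilon$, and any fixed number of neighbors cost no more than that power.

The upper bound combines several known ideas. Products of Lipschitz kernels have bounded mixed differences, so they can be approximated by Smolyak's method [10], [11]. Mixed smoothness is also behind the dimension-free exponent of Kim, Kur and Guntuboyina [12] for scale mixtures of uniform densities. We use the chain rule as in Yang and Barron [13], but apply it to a coarse description of the best decision, following Dong and Van Roy [14]. The passage from Bayesian to worst-case regret is as in Lattimore and Szepesvári [15]. Hellinger moduli go back to Donoho and Liu [16], and Foster et al. [17] bound regret in sequential problems by a related modulus and the logarithm of the number of decisions. The lower bounds use the methods of Le Cam and Assouad [18], applied to channels designed to have an identity of Robbins' type [19].

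Section II fixes the notation and Section III presents three lemmas. Section IV gives the performance guarantee and Section V the matching lower bounds. Section VI treats Laplace noise, and Section VII concludes. Most proofs are in the appendices.

## II. Problem Setting and Notations

After rescaling, clean symbols and estimates lie in $[0,1]$. Given $x^n$, the outputs $Y_i$ are independent with densities $f_{x_i}$ on $\mathbb R$. The loss is a Borel function $\Lambda:[0,1]^2\to[0,1]$. Throughout, we assume that for some $K\ge1$ and all $x,x',u$:

- **A1.** $\int|f_x(y)-f_{x'}(y)|\,dy\le K|x-x'|$.
- **A2.** $|\Lambda(x,u)-\Lambda(x',u)|\le K|x-x'|$.

These are conditions C6 and L2 of [1]. We call a channel *regular* if it also satisfies the other conditions imposed there:

- the family $\{f_x\}$ is uniformly tight;
- $x\mapsto f_x(y)$ is bounded and Lipschitz, uniformly in $y$;
- $\sup_x\int|f_x''(y)|\,dy<\infty$;
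- the channel is invertible, which we take in the strong sense that $\int f_x\,d\mu(x)\ne0$ for every nonzero finite signed measure $\mu$.

A *rule of order $k$* is a Borel map $g:\mathbb R^d\to[0,1]$, where $d=2k+1$. Its risk at the clean window $v=(v_{-k},\dots,v_k)$ is
$$\ell_g(v)=\int\Lambda(v_0,g(y))\prod_{i=-k}^k f_{v_i}(y_i)\,dy .$$
The benchmark of [1] and the corresponding minimax regret are
$$D_k(x^n)=\inf_g\frac1{n-2k}\sum_{i=k+1}^{n-k}\ell_g(x_{i-k}^{i+k}),$$
$$R_k(n)=\inf_{\hat X}\sup_{x^n}\Big\{\frac1{n-2k}\sum_{i=k+1}^{n-k}E\Lambda(x_i,\hat X_i(Y^n))-D_k(x^n)\Big\}.$$
The denoiser $\hat X$ may use all of $Y^n$ and may be randomized. Padding a sequence with known symbols, whose outputs can be simulated, shows that
$$R_k(n)\ge R_0(n-2k).\tag{1}$$

For a law $P$ on $[0,1]$, let $q_P=\int f_x\,dP(x)$ be the output density. Let $B(P)=\inf_g\int\ell_g\,dP$, over rules of order 0, be the Bayes risk, which is concave in $P$. Define
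$$h^2(P,P')=\int(\sqrt{q_P}-\sqrt{q_{P'}})^2,\qquad \Gamma(P,P')=B\Big(\frac{P+P'}2\Big)-\frac{B(P)+B(P')}2 .$$
In words, $\Gamma$ is the value of being told which of two equally likely priors is in force. We also write $h^2(q,q')$ for the squared Hellinger distance between any two densities.

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that do not depend on $n$ or $k$.

## III. Preliminaries

### A. Finite families of sliding window rules

**Definition 1.** A finite family $\mathcal G$ of rules of order $k$ is *$\epsilon$-complete* if, for every law $P$ on $[0,1]^d$,
$$\min_{g\in\mathcal G}\int\ell_g\,dP\le\inf_g\int\ell_g\,dP+\epsilon .$$

General Lipschitz functions of $d$ variables have metric entropy of order $\epsilon^{-d}$. Risk functions form a much smaller class, because the channel acts on each coordinate separately.

**Lemma 1.** For all $\epsilon,\eta\in(0,1]$ there is an $\epsilon$-complete family of order $k$ with
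$$\log|\mathcal G|\le32\,(6K/\eta)^{3d}\,\epsilon^{-1-\eta}.$$

### B. The value of side information

If symbol-by-symbol denoising is easy, then priors with nearby output laws admit a common good rule.

**Lemma 2.** If $m\ge1$ and $(m-1)h^2(P,P')\le\frac12$, then $\Gamma(P,P')\le4R_0(m)$.

Call a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if $\Gamma(P,P')\le\omega(h^2(P,P'))$ for all $P,P'$. A modulus also controls side information with more than two values.

**Lemma 3.** Let $\omega$ be a modulus. Let $S$ take finitely many values, and let $Y$ be the channel output for the input $X$, conditionally independent of $S$ given $X$. For every integer $r\ge1$,
$$B(P_X)-E\,B(P_{X|S})\le r\,\omega\big(4I(S;Y)\big)+K2^{-r/2}.$$

The three lemmas are proved in Appendix A.

## IV. Performance Guarantees for Sliding Windows

The main result of this section is Theorem 1. It rests on the following bound, proved in Appendix B, in which a modulus of the *symbol-by-symbol* problem controls the regret at every order.

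**Proposition 1.** Let $\omega$ be a modulus and let $\mathcal G$ be an $\epsilon$-complete family of order $k$, with $0<\epsilon\le\frac12$. For $n\ge4d$,
$$R_k(n)\le2\epsilon+\Big\lceil2\log_2\frac K\epsilon\Big\rceil\;\omega\Big(\frac{8d\log|\mathcal G|}n\Big).$$

**Theorem 1.** Assume A1 and A2, and let $0<\theta\le1$. Suppose that either

1. $R_0(m)\le Am^{-\theta}$ for all $m\ge1$, or
2. $\omega(t)=At^\theta$ is a modulus.

Then there is $C=C(A,K)$ such that, for $n\ge9$ and $d=2k+1\le\log n$,
$$R_k(n)\le\Big(\frac{C\log n}{d}\Big)^{3d}\,n^{-\theta/(1+\theta)}\log n .\tag{2}$$
In particular, $R_{k_n}(n)\le n^{-\theta/(1+\theta)+o(1)}$ whenever $k_n=o(\log n)$.

*Proof.* Under the first hypothesis, apply Lemma 2 with $m=\lfloor1/(2h^2)\rfloor+1$, or let $m\to\infty$ if $h=0$. This gives $\Gamma\le8Ah^{2\theta}$, so it suffices to treat the second hypothesis.

Take $\epsilon=\frac12n^{-\theta/(1+\theta)}$ and $\eta=d/\log n$ in Lemma 1. Then $\epsilon^{-1-\eta}\le4e^dn^{\theta/(1+\theta)}$, and hence
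$$\frac{8d\log|\mathcal G|}n\le\Big(\frac{C\log n}d\Big)^{3d}n^{-1/(1+\theta)}.$$
Proposition 1 gives (2). If $d=o(\log n)$, then $d\log(C\log n/d)=o(\log n)$, which proves the last assertion. ∎

### Intuition behind the proof of Theorem 1

The identity of the best rule in $\mathcal G$ amounts to about $1/\epsilon$ nats. By the chain rule, some noisy window adds at most about $1/(n\epsilon)$ nats to what the earlier windows say about it. Once the noisy context of that window is fixed, estimating its center is a symbol-by-symbol problem, with the identity of the best rule as side information. By Lemmas 2 and 3, this side information is worth at most about $(n\epsilon)^{-\theta}$. Equating that with $\epsilon$ gives the exponent. The argument never estimates a $d$-dimensional density or inverts the channel in the context coordinates.

## V. Lower Bounds

Both examples are described by transition probabilities $W(i|x)$ on a countable output alphabet. To obtain real outputs, number the alphabet and put $f_x(y)=\sum_iW(i|x)\phi(y-i)$, where $\phi$ is a smooth density supported in $(0,1)$. Observing $Y$ is equivalent to observing $i$, and we identify the two.

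If $x\mapsto W(\cdot|x)$ is Lipschitz in $\ell_1$, then A1 holds. Tightness follows from compactness, and the two smoothness conditions are inherited from $\phi$. For regularity it will therefore remain only to check invertibility.

For an interval $I$, write $\tau_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$.

### A. Squared error

**Theorem 2.** For $\Lambda(x,u)=(x-u)^2$ there is a regular channel such that, for all large $n$ and all $1\le k\le n/2-1$,
$$\frac cn\le R_0(n)\le\frac{C\log^3n}n,\qquad R_k(n)\ge\frac{c}{\sqrt n\,\log^2n}.$$
Consequently, $R_{k_n}(n)=n^{-1/2+o(1)}$ whenever $1\le k_n=o(\log n)$.

To construct the channel, cut $[\frac1{3(j+1)},\frac1{3j}]$ into $2^j$ equal *cells of level $j$*, for each $j\ge1$. Put $L_-=[0,\frac23]$ and $L_+=[\frac13,1]$. On input $x$, the channel first outputs an interval $L$ containing $x$:

- each cell $L$ with probability $\tau_L(x)$;
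- $L_+$ with probability $\min\{1,(3x-1)_+\}$;
- $L_-$ with the remaining probability.

It then outputs an integer $r\ge0$ with probability $(1-t)t^r$. Here $t=t_L(x)$, and $t_L$ is the increasing affine map of $L$ onto $[\frac14,\frac38]$.

A small cell nearly determines the symbol that produced it, so a symbol-by-symbol denoiser has little to learn about that cell. As a context, however, each cell can say something different about the next symbol. Appendix C gives the proof.

### B. Every exponent

**Theorem 3.** For every $\theta\in(0,1]$ there are a regular channel and a continuous loss satisfying A2 such that, for all large $n$ and all $1\le k\le n/2-1$,
$$\frac{c\,n^{-\theta}}{\log^2n}\le R_0(n)\le Cn^{-\theta}\log^5n,\qquad R_k(n)\ge\frac{c\,n^{-\theta/(1+\theta)}}{\log^4n}.$$
The bound (2) also holds for this pair. Consequently, $R_{k_n}(n)=n^{-\theta/(1+\theta)+o(1)}$ whenever $1\le k_n=o(\log n)$.

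Let $a=1/\theta$. For $j\ge1$ put
$$I_j=\Big[\frac1{j+1},\frac1j\Big],\quad w_j=\frac{|I_j|}4\le\frac18,\quad N_j=2^j,\quad\lambda_j=\frac{w_j}{N_j},\quad\kappa_j=N_j^{1-a}.$$
The function $\psi_j=\min\{\tau_{I_j},w_j\}$ equals $w_j$ on the middle half of $I_j$. Let $A_j$ be the second quarter of $I_j$, and cut the third quarter into $N_j$ equal intervals $A_{j,s}$.

*The channel.* The output is a finite word. Its letters are a special letter $\circ$, the integers $j\ge1$, and the *labels* $(j,s)$ with $1\le s\le N_j$. Set
$$p_\circ(x)=\tfrac12e^{-1/x^2},\qquad p_j=\kappa_j\psi_j,\qquad p_{(j,s)}=\frac{2\tau_{A_j}}{N_j}+2\tau_{A_{j,s}},$$
with $p_\circ(0)=0$. The sum $\Sigma(x)$ of all these numbers is at most $\frac1{2e}+\frac18+\frac18<\frac12$. At each step, independently, the channel emits the letter $\xi$ with probability $p_\xi(x)$, or stops with probability $1-\Sigma(x)$. Appending a letter $\xi$ to a word $y$ therefore gives
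$$W(y\xi\,|\,x)=p_\xi(x)\,W(y\,|\,x).\tag{3}$$

*The loss.* Let $u\mapsto(u_1,u_2,\dots)$ be a continuous map of $[0,1]$ onto $[0,1]^{\mathbb N}$, which exists by the Hahn–Mazurkiewicz theorem. Define
$$\Lambda(x,u)=\sum_{j\ge1}\big[\lambda_j(1-u_j)^2+\psi_j(x)\,u_j^2\big].\tag{4}$$
This loss is continuous, at most $\frac14$, and 1-Lipschitz in $x$.

### Intuition behind the proof of Theorem 3

Ignore logarithmic factors. Coordinate $j$ of the loss asks whether the posterior puts mass about $1/N_j$ on $I_j$, or none. The answer is worth $1/N_j$, and the letter $j$ is so rare that finding it takes $N_j^a$ samples. The labels allow the preceding symbol to pose $N_j$ independent copies of this question, each receiving a fraction $1/N_j$ of the data. The stake is still $1/N_j$, but now $N_j^{a+1}$ samples are needed. Identity (3) ensures that the symbol-by-symbol problem contains no harder question. Appendix D gives the proof.

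## VI. Additive Laplace Noise

The second hypothesis of Theorem 1 can give the exact exponent for a standard channel.

**Theorem 4.** Let $f_x(y)=\frac12e^{-|y-x|}$. For every loss satisfying A2 and every $k_n=o(\log n)$,
$$R_{k_n}(n)\le n^{-1/5+o(1)}.$$
There is a continuous loss satisfying A2 for which $R_k(n)\ge cn^{-1/5}$ for all $k\ge0$ and $n>2k$.

The exponent $1/5$ is that of one-dimensional Laplace deconvolution in the Wasserstein distance [20]. The point of Theorem 4 is that it persists for sliding windows. The proof is in Appendix E.

## VII. Conclusion and Future Directions

Under the conditions of [1], passing from symbol-by-symbol rules to windows of length $o(\log n)$ changes a regret exponent $\theta\in(0,1]$ to $\theta/(1+\theta)$ at worst, and this worst case occurs for every $\theta$. The bound is sharp over the class of channels and losses, and a particular pair may do better.

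Our guarantees concern expected loss, and the denoisers come from a minimax argument. It remains open whether (2) can be attained efficiently. It would also be of interest to find the worst case for squared error when $\theta<1$.

## Appendix A: Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Let $\pi_l(x)$ be the left endpoint of the dyadic interval of length $2^{-l}$ containing $x$, the last interval being closed. For a function $\varphi$ on $[0,1]$, put
$$\Delta_0\varphi(x)=\varphi(0),\qquad\Delta_l\varphi(x)=\varphi(\pi_lx)-\varphi(\pi_{l-1}x)\quad(l\ge1).$$
For $\mathbf l=(l_{-k},\dots,l_k)$, let $\Delta_{\mathbf l}$ apply $\Delta_{l_i}$ in coordinate $i$, and let $|\mathbf l|=\sum_il_i$. The function $\Delta_{\mathbf l}\ell_g$ is constant on each of $2^{|\mathbf l|}$ boxes.

Uniformly in $u$,
$$|\Lambda(x,u)f_x(y)-\Lambda(x',u)f_{x'}(y)|\le|f_x(y)-f_{x'}(y)|+K|x-x'|f_{x'}(y).$$
Use this in the center coordinate, and A1 in the others. Since $|\pi_lx-\pi_{l-1}x|\le2^{-l}$, integration gives
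$$|\Delta_{\mathbf l}\ell_g|\le2K^d2^{-|\mathbf l|}.$$
The same bounds show that $\ell_g$ is $2K$-Lipschitz in each coordinate. By telescoping, $\ell_g=\sum_{\mathbf l}\Delta_{\mathbf l}\ell_g$.

Put
$$s=\eta/3,\qquad Q=\sum_{\mathbf l}2^{-s|\mathbf l|}=(1-2^{-s})^{-d}\le(2/s)^d,\qquad\delta=\frac{\epsilon}{2Q}.$$
Round each value of $\Delta_{\mathbf l}\ell_g$ toward zero to a multiple of $\delta2^{-s|\mathbf l|}$. Two rules with the same rounded values have risks within $2\delta Q=\epsilon$ of each other everywhere. One rule from each nonempty class therefore gives an $\epsilon$-complete family.

A rounded value at index $\mathbf l$ has at most $1+2\lfloor z_{\mathbf l}\rfloor$ possibilities, where $z_{\mathbf l}=(2K^d/\delta)2^{-(1-s)|\mathbf l|}$. Let $p=(1+s)/(1-s)$, so that $1\le p\le1+\eta\le2$. Since $\log(1+2\lfloor z\rfloor)\le2z^p$ for all $z\ge0$,
$$\log|\mathcal G|\le\sum_{\mathbf l}2^{|\mathbf l|}\,2z_{\mathbf l}^p=2Q\Big(\frac{4K^dQ}\epsilon\Big)^p\le32(6K/\eta)^{3d}\epsilon^{-1-\eta}.\qquad∎$$

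We next use Le Cam's inequality [18]: for densities $q,q'$ and an integer $M\ge0$,
$$\int\min(q^{\otimes M},q'^{\otimes M})\ge\tfrac12\big(1-\tfrac12h^2(q,q')\big)^{2M}\ge\tfrac12\big(1-Mh^2(q,q')\big).\tag{5}$$

*Proof of Lemma 2.* Let $e_P(g)=\int\ell_g\,dP-B(P)\ge0$. By definition,
$$\inf_g\,[e_P(g)+e_{P'}(g)]=2\Gamma(P,P').\tag{6}$$
Take a denoiser for length $m$ with worst-case regret $R$. Fixing its randomization and all outputs other than $Y_i$ turns its $i$th estimate into a rule $g_i$ of order 0.

For inputs drawn i.i.d. from $P$, the rule $g_i$ is independent of $(X_i,Y_i)$, and $ED_0(X^m)\le B(P)$. Hence $m^{-1}\sum_iE_Pe_P(g_i)\le R$, and the same holds for $P'$. Add the two inequalities and use (6) and (5), with $M=m-1$. This gives $2R\ge2\Gamma/4$. ∎

*Proof of Lemma 3.* Let $P_i$ be the average of $2^i$ independent copies of the random law $P_{X|S}$, and let $P_i'$ be an independent copy of $P_i$. Squared Hellinger distance is convex and is bounded by relative entropy. Thus $Eh^2(P_i,P_X)\le I(S;Y)$, and the triangle inequality gives $Eh^2(P_i,P_i')\le4I(S;Y)$. By Jensen's inequality,
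$$EB(P_{i+1})-EB(P_i)=E\Gamma(P_i,P_i')\le\omega(4I(S;Y)).$$

Let $F_r$ and $F$ be the distribution functions of $P_r$ and $P_X$. Risks of order 0 are $2K$-Lipschitz, and $\operatorname{Var}F_r(x)\le2^{-r}/4$. Hence
$$B(P_X)-EB(P_r)\le2K\int_0^1E|F_r(x)-F(x)|\,dx\le K2^{-r/2}.$$
Adding the bounds for $i=0,\dots,r-1$ to this one completes the proof. ∎

## Appendix B: Proof of Proposition 1

*Step 1: disjoint windows.* As in [1], split the positions $k+1,\dots,n-k$ into residue classes modulo $d$. Each class consists of the centers of $m\ge n/(2d)$ disjoint windows. For clean windows $v_1,\dots,v_m$, put $D(v^m)=\inf_gm^{-1}\sum_t\ell_g(v_t)$. The average of these benchmarks, weighted by class size, is at most $D_k(x^n)$. It therefore suffices to bound the regret against $D(v^m)$ in one class.

*Step 2: reduction to a prior.* The regrets of randomized procedures, viewed as functions of $v^m$, form a convex set of continuous functions on $[0,1]^{dm}$. If this set misses the open convex set $\{F:\max F<b\}$, the Hahn–Banach and Riesz theorems give a prior under which every procedure has average regret at least $b$. So it suffices to bound the Bayes regret under an arbitrary prior. A procedure can permute the windows at random, and $D$ is symmetric, so we may take the prior to be exchangeable.

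*Step 3: choice of a window.* Let $V_1,\dots,V_m$ be the clean windows and $Z_1,\dots,Z_m$ the noisy ones. Let $G$ be the first minimizer of $\sum_t\ell_g(V_t)$ in a fixed ordering of $\mathcal G$. It is a symmetric function of $V^m$. By the chain rule, there is a fixed index $t$ with
$$I(G;Z_t\mid Z^{t-1})\le\frac{\log|\mathcal G|}m.$$
Let $X$ and $Y$ be the centers of $V_t$ and $Z_t$. Let $T$ consist of $Z^{t-1}$ and the other $2k$ components of $Z_t$. Then $I(G;Y\mid T)\le m^{-1}\log|\mathcal G|$. Since the channel is memoryless, $Y$ has density $f_X$ given $(X,G,T)$.

*Step 4: comparison of losses.* There are estimates of $X$ from $(T,Y)$ with expected loss arbitrarily close to $EB(P_{X|T})$. They can be chosen measurably from the finite families of Lemma 1. By exchangeability, relabeling the windows gives the same expected loss at every position.

Given $(G,T)$, the estimate $G(Z_t)$ is a rule of order 0 applied to $Y$. Therefore
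$$EB(P_{X|G,T})\le E\ell_G(V_t)=E\,\frac1m\sum_{i=1}^m\ell_G(V_i)\le ED(V^m)+\epsilon,$$
where the equality uses the symmetry of $G$. The Bayes regret is thus at most
$$\epsilon+EB(P_{X|T})-EB(P_{X|G,T}).$$
Apply Lemma 3 conditionally on $T$, with $S=G$ and $r=\lceil2\log_2(K/\epsilon)\rceil$. By concavity of $\omega$, the last display is at most $2\epsilon+r\,\omega(4m^{-1}\log|\mathcal G|)$. Since $m\ge n/(2d)$, the proposition follows. ∎

## Appendix C: Proof of Theorem 2

We first record the form of Assouad's lemma used in this and the next two appendices.

**Lemma 4.** Let $\sigma$ be uniform on $\{0,1\}^N$, and let $\sigma^s$ be $\sigma$ with bit $s$ flipped. Given $\sigma$, let $Z$ consist of $M$ independent draws from $q_\sigma$ and an independent randomization. Suppose that $M\,Eh^2(q_\sigma,q_{\sigma^s})\le\frac12$ for every $s$. If $e_s\ge0$ and $e_s(0,z)+e_s(1,z)\ge\delta$ for all $s,z$, then
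$$E\sum_se_s(\sigma_s,Z)\ge N\delta/8 .$$

*Proof.* Condition on the bits other than $s$. By (5), the conditional mean of $e_s(\sigma_s,Z)$ is at least $\frac\delta4(1-Mh^2(q_\sigma,q_{\sigma^s}))$. Average, and sum over $s$. ∎

### A. Regularity

Geometric laws with parameters $t,t'\le\frac12$ are within $4|t-t'|$ in $\ell_1$, by coupling their successive trials. For a cell $L$, we have $\tau_L\le|L|/2$, and $t_L$ has slope $1/(8|L|)$. The cells have disjoint interiors, so the channel is Lipschitz in $\ell_1$.

Suppose that a signed measure $\mu$ is mapped to zero. Polynomials in $t_{L_-}$ are dense in $C(L_-)$, so the outputs $(L_-,r)$ show that $\mu$ vanishes on $[0,\frac23)$. The outputs $(L_+,r)$ show in the same way that it vanishes on $(\frac13,1]$.

### B. Symbol-by-symbol regret

Consider first the channel that maps $z\in[0,1]$ to a geometric variable with parameter $t=(2+z)/8$. Let $R^{\rm geo}(m)$ be its symbol-by-symbol regret under squared error.

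For a prior with output law $q$, the posterior mean of $t$ given $r$ is $\mu_r=q(r+1)/q(r)\le\frac38$. For a second prior, with corresponding $q'$ and $\mu_r'$,
$$\sqrt{q(r)}\,\big|\sqrt{\mu_r}-\sqrt{\mu_r'}\big|\le\big|\sqrt{q(r+1)}-\sqrt{q'(r+1)}\big|+\big|\sqrt{q(r)}-\sqrt{q'(r)}\big|.$$
Using the Bayes rule of the second prior in (6), we obtain
$$\Gamma\le32\sum_rq(r)(\mu_r-\mu_r')^2\le Ch^2.$$
The rules that take values in $m^{-1}\mathbb Z\cap[0,1]$ for $r\le\lceil\log_2m\rceil$, and vanish for larger $r$, form a $(2/m)$-complete family. Its log-cardinality is $O(\log^2m)$. Proposition 1 gives $mR^{\rm geo}(m)\le C\log^3(2m)$.

Return to the channel of Theorem 2 and condition on the output intervals. The positions with interval $L$ form an instance of the geometric problem, with the loss multiplied by $|L|^2$. Denoise each group separately. No rule of order 0 does better on a group than that group's own benchmark, so
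$$nR_0(n)\le\sum_L|L|^2\max_{m\le n}mR^{\rm geo}(m)\le C\log^3n .$$

For the lower bound, take point masses at $1$ and $1-\delta$, with $\delta$ small. Then $h^2\le C\delta^2$ and $\Gamma\ge c\delta^2$. Lemma 2 with $\delta=c/\sqrt n$ gives $R_0(n)\ge c/n$.

### C. Sliding window regret

Fix a level $j$. Its $N=2^j$ cells $L_s$ have midpoints $z_s$, and the input $z_s$ produces $L_s$ with probability $\gamma=1/(6j(j+1)N)$.

Draw $\sigma$ uniformly from $\{0,1\}^N$. Given $\sigma$, draw $\lceil n/2\rceil$ independent pairs
$$(X_{2i-1},X_{2i})=\big(z_s,\tfrac23+\tfrac13\sigma_s\big),\qquad s\text{ uniform}.$$
We allow the denoiser to see the outputs of all the pairs.

Even positions always produce $L_+$, and odd positions never do. A rule $g_\sigma$ of order 1 can therefore locate the pair containing its center and output the posterior mean given $\sigma$ and that pair's outputs. This is also the posterior mean given $\sigma$ and all outputs. Hence, conditionally on these, no denoiser does better than $g_\sigma$ at any position. Moreover, $ED_k(X^n)$ is at most the expected loss of $g_\sigma$.

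Fix an even position, and consider the event that its pair produces first the interval $L_s$ and then the output $(L_+,0)$. These events are disjoint for different $s$. Each has probability at least $5\gamma/(8N)$, whatever $\sigma$ is. On this event $g_\sigma$ has zero loss, while the losses of any estimate under $\sigma_s=0$ and $\sigma_s=1$ add up to at least $1/18$.

Let $q_\sigma$ be the output law of one pair. Outputs that begin with $L_s$ contribute at most $2\gamma/N\le N^{-2}$ to $h^2(q_\sigma,q_{\sigma^s})$, and the other cells contribute nothing. At the output $((L_-,r),(L_+,r'))$,
$$|q_\sigma-q_{\sigma^s}|\le N^{-1}(3/8)^{r+r'},\qquad q_\sigma\ge c\,4^{-r-r'}.$$
Since $4(3/8)^2<1$, it follows that $h^2(q_\sigma,q_{\sigma^s})\le C_1N^{-2}$ for an absolute constant $C_1$.

Choose the least $j$ with $N^2\ge C_1n$. Apply Lemma 4 to the outputs of the at most $n/2$ other pairs, with $\delta=5\gamma/(144N)$. The expected excess loss at each even position is at least $c\gamma$. At least a third of the $n-2k\ge2$ positions are even, and $\gamma\ge c\,n^{-1/2}\log^{-2}n$. This proves the lower bound.

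The last assertion of the theorem follows by applying Theorem 1 with every $\theta<1$. ∎

## Appendix D: Proof of Theorem 3

For $\alpha,\beta\ge0$ with $\alpha+\beta>0$,
$$\alpha(1-t)^2+\beta t^2=\frac{\alpha\beta}{\alpha+\beta}+(\alpha+\beta)(t-t^*)^2,\qquad t^*=\frac\alpha{\alpha+\beta}.\tag{7}$$
Thus, if $\psi_j(X)$ has posterior mean $\bar\psi$, the optimal $u_j$ is $\lambda_j/(\lambda_j+\bar\psi)$. It equals 1 when $\bar\psi=0$, and is at most $\frac23$ when $\bar\psi\ge\lambda_j/2$. This gives the following fact.

**Claim 1.** If $\bar\psi=0$ under one posterior and $\bar\psi\ge\lambda_j/2$ under another, then the excess losses of any estimate under the two posteriors add up to at least $\lambda_j/18$.

### A. Regularity

Let $p,p'$ be vectors of letter probabilities with sums at most $\frac12$, and couple the two channels step by step. A step produces a disagreement with probability at most $\|p-p'\|_1$, and the expected number of steps is at most 2. Hence the laws of the words satisfy
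$$\|W_p-W_{p'}\|_1\le4\|p-p'\|_1.\tag{8}$$
The map $x\mapsto p(x)$ is 4-Lipschitz in $\ell_1$, so A1 holds with $K=16$.

If $\mu$ is mapped to zero, the words consisting of $r$ copies of $\circ$ give $\int p_\circ^r(1-\Sigma)\,d\mu=0$ for all $r\ge0$. The function $p_\circ$ is continuous and strictly increasing, and $1-\Sigma\ge\frac12$. The Weierstrass theorem gives $\mu=0$.

### B. A modulus

We have $B=\sum_jB_j$, where by (3)
$$B_j(P)=\sum_y\min_t\big[\alpha(1-t)^2+\beta t^2\big],\qquad\alpha=\lambda_jq_P(y),\quad\beta=\frac{q_P(yj)}{\kappa_j}.$$
Write $\Gamma=\sum_j\Gamma_j$ accordingly. Since $0\le B_j\le\lambda_j$, we have $\Gamma_j\le\lambda_j$.

Let $\alpha',\beta'$ correspond to $P'$, with minimizer $t'$. Then
$$(\alpha+\beta)(t'-t^*)^2\le(\sqrt\alpha-\sqrt{\alpha'})^2+(\sqrt\beta-\sqrt{\beta'})^2.\tag{9}$$
To see this, let $\varphi,\varphi'$ be the polar angles of $(\sqrt\alpha,\sqrt\beta)$ and $(\sqrt{\alpha'},\sqrt{\beta'})$. We have $|t^*-t'|=|\cos^2\varphi-\cos^2\varphi'|\le|\sin(\varphi-\varphi')|$. Also, $\sqrt{\alpha+\beta}\,|\sin(\varphi-\varphi')|$ is the distance from the first point to the line spanned by the second. If either point is the origin, (9) holds for any choice of its minimizer.

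Use $t'$ under both priors. The words $yj$ are distinct for distinct pairs $(y,j)$, so for every integer $J\ge1$,
$$\Gamma\le\frac12\Big(\sum_{j\le J}\lambda_j+\frac1{\kappa_J}\Big)h^2+\sum_{j>J}\lambda_j\le2^{J(a-1)}h^2+2^{-J}.$$
For $0<h<1$, take the least $J$ with $2^{-J}\le h^{2\theta}$. This gives $\Gamma\le2^ah^{2\theta}$, which also holds for $h=0$ and $h\ge1$. Hence $2^at^\theta$ is a modulus, and (2) follows from Theorem 1.

### C. Symbol-by-symbol regret

*Upper bound.* Let $J=\lceil\log_2n\rceil$. Setting $u_j=0$ for all $j>J$ costs at most $2^{-J}$. Using a fixed estimate on words longer than $J$ also costs at most $2^{-J}$.

Consider $j\le J$ and a word $y$ of length at most $J$.

- If $y$ contains a letter $i$ or $(i,s)$ with $i\ne j$, then $\psi_j(X)=0$.
- If $y$ contains a label $(j,s)$, then $\psi_j(X)=w_j$.
- Otherwise, the posterior depends on $y$ only through the numbers of letters $\circ$ and $j$.

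In the first two cases the optimal $u_j$ does not depend on the prior. So at most $J(J+1)^2$ numbers depend on the prior. By (7), rounding them to multiples of $2^{-J}$ costs at most $2^{-J}$. We obtain a $(3/n)$-complete family of log-cardinality $O(\log^4n)$. Proposition 1 gives $R_0(n)\le Cn^{-\theta}\log^5n$.

*Lower bound.* Choose the least $j$ with $N_j^a\ge n$, and let $z_*$ be the midpoint of $I_j$. Let $P$ be the point mass at 0, and let $P'$ be obtained by moving mass $1/N_j$ to $z_*$. The input 0 always produces the empty word $\varnothing$. Therefore
$$nh^2(P,P')\le2N_j^{a-1}\Sigma(z_*)\le2w_j+N_j^{a-1}e^{-j^2}\le\tfrac12$$
for large $n$.

The empty word has probability at least $\frac12$ under both priors. Given that word, $\bar\psi=0$ under $P$ and $\bar\psi\ge\lambda_j/2$ under $P'$. Claim 1 and (6) give $\Gamma\ge\lambda_j/72$. By Lemma 2,
$$R_0(n)\ge\lambda_j/288\ge cn^{-\theta}\log^{-2}n.$$

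### D. Sliding window regret

Choose the least $j$ with $N_j^{a+1}\ge n$. Write $N,w,\lambda$ for $N_j,w_j,\lambda_j$, and put $p=\kappa_jw\le\frac18$. Let $z_*$, $z_0$ and $z_s$ be the midpoints of $I_j$, $A_j$ and $A_{j,s}$. We use only these inputs and 0. The function $\psi_j$ equals $w$ at all of them except 0.

We compute with $p_\circ$ replaced by zero. By (8), this changes each expected loss below by at most $(n+1)e^{-j^2}$. The letter probabilities are then as follows.

| Input | Letter $j$ | Labels |
|---|---|---|
| $0$ | $0$ | none |
| $z_*$ | $p$ | none |
| $z_0$ | $p$ | $w/N$ for each $(j,s)$ |
| $z_s$, $1\le s\le N$ | $p$ | $w/N$ for $(j,s)$ only |

*The prior.* Draw $\sigma$ uniformly from $\{0,1\}^N$. Given $\sigma$, draw $\lceil n/2\rceil$ independent pairs $(X_{2i-1},X_{2i})$ as follows. With probability $\frac12$ the pair is $(z_0,0)$. Otherwise $s$ is chosen uniformly, and the pair is $(z_s,z_*)$ if $\sigma_s=1$ and $(z_s,0)$ if $\sigma_s=0$. The denoiser may see the outputs of all the pairs.

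*The comparison rule.* Define a rule $g_\sigma$ of order 1. It sets $u_i=1$ for $i\ne j$, at no cost. If the word to the left of the center contains a label, the center must be an even position. In that case $g_\sigma$ uses the optimal $u_j$ given $\sigma$ and the two words of the pair. Otherwise it sets $u_j=0$ and incurs loss exactly $\lambda$. The expected loss of $g_\sigma$ is at least $ED_k(X^n)$.

*Positions with no label on the left.* Condition on $\sigma$ and all outputs. By (7), no estimate gains more than $\lambda^2/(\lambda+\bar\psi)$ over $g_\sigma$. At an odd position $\bar\psi=w$, so the gain is at most $\lambda/N$.

At an even position, let $y$ be the label-free word on the left. The probability $W(y|z_s)$ is the same for all $s\ge1$, and is at least $W(y|z_0)$. Let $|\sigma|$ be the number of ones in $\sigma$. If the center word is empty, the posterior probability of $z_*$ is at least $(1-p)|\sigma|/(2N)$. If it is nonempty, that probability is 1. In both cases $\bar\psi\ge\lambda|\sigma|/4$.

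A binomial variable $M$ with parameters $(m,\frac12)$ satisfies $E[1/(M+1)]\le2/(m+1)$. The expected gain is therefore at most
$$E\frac{4\lambda}{1+|\sigma|}\le\frac{8\lambda}N.\tag{10}$$

*Positions with a label on the left.* Here $g_\sigma$ is optimal given $\sigma$ and all outputs, so the conditional excess loss of the denoiser is nonnegative. Let $E_s$ be the event that the pair produces the one-letter word $(j,s)$ followed by $\varnothing$. These events are disjoint. The pair $(z_0,0)$ contributes
$$\nu=\frac w{2N}(1-p-w)\ge\frac{3w}{8N}$$
to the probability of $E_s$.

If $\sigma_s=0$, then $\bar\psi=0$ on $E_s$. If $\sigma_s=1$, the pair $(z_s,z_*)$ contributes
$$\nu'=\frac w{2N^2}\Big(1-p-\frac wN\Big)(1-p)\ge\frac{7\nu}{8N},$$
so that $\bar\psi=w\nu'/(\nu+\nu')\ge\lambda/2$.

Fix the outputs of the other pairs and the randomization of the denoiser. By Claim 1, the expected excess losses on $E_s$ under the two values of $\sigma_s$ add up to at least
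$$\frac{\nu\lambda}{18}\ge\frac{w\lambda}{48N}.\tag{11}$$

*Information about one bit.* Fix the bits other than $s$, and let $M$ of them be ones. Let $q^0,q^1$ be the output laws of a pair for $\sigma_s=0,1$. Then
$$q^1(y,y')-q^0(y,y')=\frac{W(y|z_s)}{2N}\big(W(y'|z_*)-\mathbf 1\{y'=\varnothing\}\big).$$
We bound $h^2(q^0,q^1)\le\sum(q^1-q^0)^2/(q^1+q^0)$ in three parts.

1. Suppose that $y$ contains a label. This has probability at most $2w/N$ under $z_s$. Bounding each term by $|q^1-q^0|$, the contribution is at most $2wp/N^2$.
2. Suppose that $y$ has no label and $y'\ne\varnothing$. Then $q^1=(M+1)(q^1-q^0)$, so the contribution is at most $p/(2N(M+1))$.
3. Suppose that $y$ has no label and $y'=\varnothing$. Then $q^0\ge W(y|z_s)/4$, so the contribution is at most $p^2/N^2$.

Since $E[1/(M+1)]\le2/N$, we get $Eh^2(q^0,q^1)\le2p/N^2$. There are at most $n/2$ other pairs, and $np/N^2\le w\le\frac18$. So Lemma 4 applies. With (11), it shows that the events $E_s$ contribute at least $w\lambda/384$ to the expected excess loss at every even position.

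*Conclusion.* At least a third of the positions are even. Together with (10), this gives
$$R_k(n)\ge\frac{w\lambda}{1152}-\frac{8\lambda}N-2(n+1)e^{-j^2}.$$
Here $j\asymp\log n$, $w\asymp\log^{-2}n$ and $N\asymp n^{\theta/(1+\theta)}$. The first term is $w^2/(1152N)$, and it dominates the other two. ∎

## Appendix E: Proof of Theorem 4

*Upper bound.* The Laplace channel satisfies A1 with constant 1. For a smooth $\varphi$ that is bounded together with its first two derivatives,
$$\int(\varphi-\varphi'')(y)\,\tfrac12e^{-|y-x|}\,dy=\varphi(x).\tag{12}$$
Extend a risk function $\ell_g$ of order 0 by constants outside $[0,1]$, and mollify it at scale $t\in(0,1]$. The result $\varphi$ satisfies $|\varphi-\ell_g|\le CKt$ and $|\varphi-\varphi''|\le CK/t$. Since $\|q_P-q_{P'}\|_1\le2h$, identity (12) gives
$$2\Gamma(P,P')\le\sup_g\Big|\int\ell_g\,d(P-P')\Big|\le CK\Big(t+\frac ht\Big).$$
Optimizing over $t$ gives $\Gamma\le CK(h^2)^{1/4}$. Theorem 1 with $\theta=\frac14$ yields the exponent $\frac15$.

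*Lower bound.* Let $\Phi$ be the set of $\frac12$-Lipschitz functions on $[0,1]$ with $\int_0^1\varphi(x)e^x\,dx=0$. It is a compact convex subset of $C[0,1]$, and its members are bounded by $\frac12$. By the Hahn–Mazurkiewicz theorem there is a continuous map $u\mapsto\varphi_u$ of $[0,1]$ onto $\Phi$. Put $\Lambda(x,u)=\frac12+\varphi_u(x)$.

Fix a smooth nonzero function $b$ supported in $(0,1)$ with $\int b=0$. For $1\le s\le N$ let
$$b_s(x)=b(Nx-s+1),\qquad v_s=\gamma N^{-2}(b_s-b_s''),$$
where the constant $\gamma>0$ is small enough that $|v_s|\le1$ for all $N$. Draw $\sigma$ uniformly from $\{0,1\}^N$, and then draw the inputs i.i.d. with density $1+\sum_s(-1)^{\sigma_s}v_s$.

By (12), flipping $\sigma_s$ changes the output density by $\pm2\gamma N^{-2}b_s$. The output density is at least $1/(2e)$ on $[0,1]$. Hence $h^2(q_\sigma,q_{\sigma^s})\le CN^{-5}$.

The function $H_s=\gamma N^{-2}e^x(b_s-b_s')$ is supported in the $s$th interval of length $1/N$. It satisfies $H_s'=e^xv_s$, and $\|H_s\|_1\ge cN^{-2}$ for large $N$. For $y>1$ we have $f_x(y)=\frac12e^{x-y}$, and $\varphi'$ may be any measurable function bounded by $\frac12$. Integration by parts shows that the excess loss of the estimate $\varphi$ at such an output, weighted by the output density, is
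$$\frac{e^{-y}}2\sum_s\Big[\frac12\|H_s\|_1-(-1)^{\sigma_s}\int\varphi'H_s\Big].$$
Here the excess is over the Bayes estimate given $\sigma$, whose expected loss is at least $ED_0(X^n)$. Outputs $y\le1$ contribute a nonnegative excess.

Each bracket is nonnegative, and its values for $\sigma_s=0$ and $\sigma_s=1$ add up to $\|H_s\|_1$. Integrate over $y>1$, take $N=\lceil Cn^{1/5}\rceil$ with $C$ large, and apply Lemma 4 to the other $n-1$ outputs. This gives $R_0(n)\ge c/N\ge cn^{-1/5}$ for all $n\ge1$. Inequality (1) extends the bound to every $k$. ∎
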